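# Trace Equivalence of Probabilistic Timed Automata with Clock-Dependent Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clock-dependent probabilistic timed automaton, branching probabilities are piecewise linear functions of the clocks. Comparing the maximal reachability probability of such an automaton with a threshold is undecidable. We show that two such automata can nevertheless be compared with each other exactly. We consider automata with bounded clocks and at most one enabled edge per action, whose locations and clock resets may be hidden. Deciding whether two of them give the same probability to every timed trace is PSPACE-complete, with no restriction on the number of clocks. Any difference already shows on a trace of exponential length at a fixed, exponentially fine time granularity. Both results persist with instantaneous silent edges whose non-zero probabilities are bounded away from 0. If these probabilities may approach 0, and guards may compare two clocks, the problem remains decidable but becomes Ackermann-complete.

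## 1 Introduction

Probabilistic timed automata (PTAs) [9] add discrete random choices to the timed automata of Alur and Dill [1]. Sproston [17] introduced *clock-dependent* PTAs (cdPTAs), in which the probability of an outcome varies piecewise linearly with the clocks. They describe, for instance, an operation that is more likely to succeed when more time is spent on it.

The exact analysis of cdPTAs faces two obstacles, both identified in [17]. The maximal reachability problem is undecidable with three clocks. Moreover, optimal delays can be irrational even with one clock, so that no rational time granularity yields the optimum. Exact algorithms have since been developed for restricted one-clock models [18,19].

In this paper we consider the other basic question of verification, that of *equivalence*. A tester chooses delays and actions and receives an observation after each action. It need not learn which location was entered or which clocks were reset. Two cdPTAs are equivalent if they assign the same probability to every such experiment. Equivalence certifies that one model can replace another under every controller that relies on the observations. Applied to two versions of a system that differ in a secret, it says that no choice of timing reveals anything about the secret.

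As in [17], we assume that clocks are bounded. We also assume that each action enables at most one edge, since equivalence is already undecidable for nondeterministic timed automata [1]. We extend the model of [17] by guards that compare two clocks and by *silent* edges, which take no time and are not observed. Our results are as follows.

- If there are no silent edges, or their non-zero probabilities are bounded away from 0, then equivalence is **PSPACE-complete** (Theorem 2). This is the complexity of plain reachability in timed automata. Furthermore, equivalence in dense time coincides with equivalence at every granularity beyond an explicit exponential bound.
- With arbitrary silent edges and clock comparisons, equivalence is decidable and **Ackermann-complete** (Theorems 1 and 3).

Probabilities that approach 0 were singled out in [17] as a difficulty for qualitative reachability. For equivalence, allowing them on silent edges takes the complexity from polynomial space to beyond primitive recursive.

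Equivalence of finite probabilistic automata is decided by linear algebra [16,20,8]. The closest earlier work is that of Bojańczyk, Klin and Moerman [3], who extend this method to weighted register automata over ordered data. Together with the correspondence between clocks and registers [7], it gives an exponential-time test for ordinary PTAs. Their proof requires weights to be invariant under order-preserving changes of the data, and clock dependence destroys this invariance. Weights that vary with the current observation or the current delay appear in [4] and [12], respectively. In a cdPTA, a weight depends on times stored arbitrarily many steps earlier, and different hidden runs store different times.

Our main idea is to separate the two roles of a timestamp. Its *position* in the order of fractional parts determines which guards hold, while its *value* enters the probabilities. We allow values to disagree with positions. A rank argument then shows that a difference visible on a trace of length $L$ remains visible with a number of distinct values that grows only polylogarithmically in $L$. With so few values, the method of [3] shortens the trace, unless $L$ is already at most exponential.

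Section 2 defines the model. Section 3 proves Ackermann-hardness, and Section 4 gives the decision procedures. The bounds on the length of distinguishing traces are proved in the appendix.

## 2 Labelled Clock-Dependent Probabilistic Timed Automata

**Preliminaries.** Let $\mathcal X$ be a non-empty finite set of clocks. For a valuation $v:\mathcal X\to\mathbb R_{\ge0}$, we write $v+\delta$ for the result of a delay $\delta$, and $v[X{:=}0]$ for the result of resetting the clocks in $X$.

A *guard* is a conjunction of constraints $x\sim c$ and $x-x'\sim c$, where $c\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. Constraints of the second kind are called *diagonal*. Following [17], a function of $v$ is *piecewise linear* if it has the form $\sum_x f_x(v(x))$, where each $f_x$ is continuous and piecewise linear, with rational coefficients and natural breakpoints.

Two valuations in $[0,M]^{\mathcal X}$ lie in the same *region* if they agree on the integer parts of the clocks, on which fractional parts are zero, and on the order of the fractional parts. A region is a relatively open simplex. On a region, every guard has a constant truth value and every piecewise linear function is affine. Logarithms are to base 2.

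**Labelled cdPTAs.** A *labelled cdPTA* $\mathcal P$ over finite sets of actions and observations consists of:

- finite disjoint sets $\mathit{Loc}$ of *stable* locations and $\mathit{Int}$ of *internal* locations, with an initial location $\bar l\in\mathit{Loc}$;
- a set $\mathcal X$ of clocks, and an observation $\mathit{obs}(l)$ for each $l\in\mathit{Loc}$;
- a finite set of edges $(l,\alpha,g,\mathfrak p)$.

In an edge, $\alpha$ is an action if $l$ is stable, and is the symbol $\tau$ if $l$ is internal. In the latter case the edge is *silent*. For each valuation $v$ satisfying the guard $g$, $\mathfrak p[v]$ is a distribution over an explicitly listed set of *outcomes* from $(2^{\mathcal X}\times\mathit{Loc})\cup\mathit{Int}$. The probability of each outcome is piecewise linear in $v$.

We make two assumptions. Distinct edges with the same source and label have disjoint guards, and every guard contains an upper bound on every clock. Let $M\ge1$ bound the constants in guards. Numbers are written in binary unless stated otherwise.

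Any cdPTA of [17] can be labelled in this way, with $\mathit{Int}=\emptyset$: conjoin invariants to guards, give each edge its own action, and choose observations.

We call $\mathcal P$ *non-vanishing* if there is an $\varepsilon>0$ such that, for every silent edge and every valuation satisfying its guard, each outcome probability is 0 or at least $\varepsilon$. This places no condition on the other edges. In particular, every automaton without silent edges is non-vanishing.

**Traces and Equivalence.** A *step* starts in a state $(l,v)$ with $l$ stable. The tester chooses a delay $\delta\ge0$ and an action $\alpha$, and the $\alpha$-edge enabled at $v'=v+\delta$ is taken. While the outcome is an internal location, its silent edge enabled at $v'$ is taken, with no time passing. The step ends with an outcome $(X,l')$, which gives the state $(l',v'[X{:=}0])$ and the observation $\mathit{obs}(l')$. If no edge is enabled, or silent edges are taken forever, there is no observation. We write $W_{l,\alpha,X,l'}(v')$ for the probability that the step ends with $(X,l')$.

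A *trace* is a sequence $\omega=(\delta_1,\alpha_1,o_1)\cdots(\delta_j,\alpha_j,o_j)$. Its probability is
$$\Pr\nolimits_{\mathcal P}(\omega)=\sum\ \prod_{i=1}^{j}W_{l_{i-1},\alpha_i,X_i,l_i}(v_{i-1}+\delta_i).$$
The sum ranges over all $(X_1,l_1),\dots,(X_j,l_j)$ with $\mathit{obs}(l_i)=o_i$, where $l_0=\bar l$, $v_0=\mathbf 0$ and $v_i=(v_{i-1}+\delta_i)[X_i{:=}0]$.

A trace *distinguishes* two automata if its probabilities in them differ. The automata are *equivalent* if no trace distinguishes them. Under a controller that makes discrete random choices based on the trace so far, $\omega$ occurs with probability $\Pr_{\mathcal P}(\omega)$ times a factor depending only on the controller and $\omega$. Hence equivalent automata have the same observable behaviour under every such controller.

*Example 1.* Take clocks $x$ and $t$, where $t$ is never reset, and give all edges the guard $x\le1\wedge t\le1$. Each of the following automata allows an action $\alpha$, whose observation reveals nothing, followed by an action $\beta$, which visibly succeeds or fails.

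- In $\mathcal P_1$, action $\alpha$ resets $x$ with probability $\frac12$. Then $\beta$ succeeds with probability $\frac12+\frac x2$.
- In $\mathcal P_2$, action $\alpha$ resets nothing and enters one of two locations, with probabilities $x$ and $1-x$. From these, $\beta$ succeeds with probability $\frac14+\frac x2$ and $\frac12+\frac x2$, respectively.

If the actions occur at times $t_1\le t_2\le1$, both automata succeed with probability $\frac12+\frac{t_2}2-\frac{t_1}4$. They are equivalent, although their states do not correspond: a hidden reset has been exchanged for a clock-dependent choice. ∎

**Lemma 1.** *For each region $R\subseteq[0,M]^{\mathcal X}$ there is a polynomial $B$ without zeros on $R$ such that every $W_{l,\alpha,X,l'}$ has the form $A/B$ on $R$, for a polynomial $A$. These polynomials have rational coefficients and degree at most $|\mathit{Int}|+1$. If $\mathcal P$ is non-vanishing, $B$ has no zeros on the closure of $R$. For rational $v$, the number $W_{l,\alpha,X,l'}(v)$ is computable in polynomial time.*

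*Proof.* A non-negative affine function on a relatively open convex set is either identically zero or everywhere positive. Hence the Markov chain formed by the silent edges has the same graph for all $v\in R$. Let $Q(v)$ be its transition matrix, restricted to the internal locations from which the step can end. These locations are transient, so $B(v)=\det(I-Q(v))\ne0$. Cramer's rule gives the form $A/B$, the degree bound and the computability claim. If $\mathcal P$ is non-vanishing, the affine extensions of the probabilities define a chain with the same graph at each point of the closure of $R$. So $B$ is non-zero there too. ∎

## 3 Ackermann-Hardness with Vanishing Probabilities

We use the class Ackermann ($\mathbf F_\omega$) of [14], with primitive recursive reductions.

**Theorem 1.** *Equivalence of labelled cdPTAs, with arbitrary silent edges and diagonal guards, is Ackermann-hard.*

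*Proof.* A *reset machine* has finitely many control states, counters $c_1,\dots,c_r$ over $\mathbb N$, and instructions $(p,\mathit{op},p')$. The operation $\mathit{op}$ increments a counter, resets a counter to 0, or decrements a counter. A decrement is executable only if the counter is positive. It is Ackermann-hard to decide whether a state $p_f$ is reachable from a state $p_0$ with all counters initially 0 [15,14]. Such machines are also used in the lower bound for polynomial automata in [2]. Here we represent counters by the *degrees* of polynomials in the clocks, and we read instruction sequences backwards.

We construct automata $\mathcal P^+$ and $\mathcal P^-$ with clocks $x_1,\dots,x_r,z,t$. Clock $z$ is reset at the end of every step, and $t$ is never reset. All edges have the guard
$$0<z\le1\ \wedge\ t\le1\ \wedge\ \bigwedge_j\,(z\le x_j\le1).$$
Along every run we have $z\le x_j\le t$. Thus the guard holds exactly when the last delay is positive and the total time is at most 1.

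There is a stable location $(p,b)$ for each control state $p$ and *sign* $b\in\{+1,-1\}$. These locations share one observation. Two further locations $\mathit{end}_{+1}$ and $\mathit{end}_{-1}$ have observations of their own and no edges. An action $\mathit{stop}$ leads from $(p_0,b)$ to $\mathit{end}_b$. Each instruction $(p,\mathit{op},p')$ is also an action, with the following edge from $(p',b)$.

- *Increment of $c_j$.* Go to $(p,b)$ with probability $\frac{1+x_j}2$, and to $(p,-b)$ otherwise.
- *Reset of $c_j$.* Go to $(p,b)$ and reset $x_j$.
- *Decrement of $c_j$.* Go to a new internal location, whose silent edge is given by the first two columns below. The last column gives the probability that the step ends with each outcome.

| Outcome | Edge probability | Step probability |
|---|---|---|
| the same internal location | $1-x_j$ | – |
| $(p,b)$ | $x_j/2$ | $1/2$ |
| $(p,-b)$ | $(x_j-z)/2$ | $1/2-z/(2x_j)$ |
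| $(p,-b)$, resetting $x_j$ | $z/2$ | $z/(2x_j)$ |

The automata differ only in their initial locations, which are $(p_f,+1)$ for $\mathcal P^+$ and $(p_f,-1)$ for $\mathcal P^-$.

Reversing all signs exchanges the two automata, so only traces ending with $\mathit{stop}$ can distinguish them. If such a trace has non-zero probability, its delays are positive with sum at most 1. Its actions are $I_n,\dots,I_1,\mathit{stop}$, where $I_1\cdots I_n$ is a path from $p_0$ to $p_f$ in the control graph. Fix such actions and delays, and let $E$ be the expected final sign in $\mathcal P^+$. The two probabilities of the trace ending in $\mathit{end}_b$ differ by $bE$. It therefore suffices to show that $E\ne0$ if and only if $I_1\cdots I_n$ is executable.

Let $F_i(x_1,\dots,x_r)$ be the expected final sign when the current sign is $+1$ and the steps $I_i,\dots,I_1,\mathit{stop}$ remain. Then $F_0=1$ and $E=F_n(0,\dots,0)$. Suppose that $I_i$ operates on $c_j$ and is preceded by the delay $\delta$. On the valuations that can occur, $F_i(x_1,\dots,x_r)=G(x_1+\delta,\dots,x_r+\delta)$, where
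$$G=x_jF_{i-1},\qquad G=F_{i-1}|_{x_j=0},\qquad\text{or}\qquad G=\frac\delta2\cdot\frac{F_{i-1}-F_{i-1}|_{x_j=0}}{x_j}$$
for an increment, a reset or a decrement, respectively. This recurrence defines polynomials.

We claim the following. If $I_1\cdots I_i$ is not executable, then $F_i=0$. If it is executable and yields counter values $c_1,\dots,c_r$, then $F_i=\prod_jP_j(x_j)$, where $P_j$ has degree $c_j$ and all its $c_j+1$ coefficients are positive.

This holds for $i=0$, and the recurrence maps 0 to 0. On a product, each operation acts on the single factor $P_j$:

- An increment shifts its coefficients up by one place.
- A reset keeps only its constant coefficient, which is positive.
- A decrement discards the constant coefficient, shifts the others down and multiplies them by $\delta/2$. The result is 0 exactly when $c_j=0$.

Whenever the result is non-zero, it has the required degree and non-negative coefficients. Translating by $\delta>0$ then makes all coefficients positive. This proves the claim, and the theorem follows. ∎

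## 4 Deciding Equivalence

Fix labelled cdPTAs $\mathcal P_1$ and $\mathcal P_2$ with $m$ locations in total, at most $n$ clocks each, and constants at most $M$. Put
$$k=n+1,\qquad s=1+m(M+1)^kk^k .$$

**Register Automata.** We refer to real numbers as *atoms* when only their order matters. Each atom $a$ has an associated variable $y_a$, which stands for its *value*.

A *$k$-register automaton* has a finite alphabet $\Sigma$, a finite set of states with an initial state $\bar q$, and a rational final weight for each state. A *configuration* $(q,S)$ consists of a state and a set $S$ of at most $k$ atoms. A *letter* is a pair $(\sigma,a)$, with $\sigma\in\Sigma$ and $a$ an atom. On this letter there is a transition from $(q,S)$ to each configuration $(q',S')$ with $S'\subseteq S\cup\{a\}$. The *weight* of the transition is a rational function over $\mathbb Q$, possibly zero, in the variables $y_b$ for $b\in S\cup\{a\}$.

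Weights must be *invariant*: renaming the atoms of a transition by a strictly increasing map $\pi$ changes its weight only by renaming each $y_b$ to $y_{\pi(b)}$. Thus there are finitely many weights up to renaming. The automaton is *regular* if every weight can be written with a denominator that is non-zero when all variables are 0.

For a word $w$, let $f_w$ be the sum, over all runs on $w$ from $(\bar q,\emptyset)$, of the product of the transition weights and the final weight. We call $w$ a *witness* if the rational function $f_w$ is not identically zero. The next result is the core of the paper and is proved in the appendix.

**Proposition 1.** *Suppose that a $k$-register automaton with $s$ states has a witness, where $k\ge1$. Let $L$ be the length of a shortest witness.*

1. *If the automaton is regular, then $L\le s^2(12k)^{4k}$.*
2. *In general, $L$ is bounded by an Ackermannian function of $s+k$.*

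Neither bound depends on the degrees or coefficients of the weights.

**From Clocks to Registers.** We construct a $k$-register automaton $\mathcal A$ that computes the difference of the trace probabilities. As in [7], its atoms represent fractional parts of timestamps.

First pad both cdPTAs with clocks that are reset at the end of every step and are constrained only by the bound $M$. This preserves trace probabilities, because no edge is enabled after a delay exceeding $M$. We may then assume that both have the same set $\mathcal X$ of $k$ clocks, one of which, $z$, is reset at every step in both.

Apart from $\bar q$, the states of $\mathcal A$ are triples $(l,h,\iota)$. Here $l$ is a stable location of either cdPTA, $h:\mathcal X\to\{0,\dots,M\}$ and $\iota:\mathcal X\to\{1,\dots,k\}$. There are at most $s$ states. We use only configurations in which $\iota$ has image $\{1,\dots,|S|\}$, and write $r_x$ for the $\iota(x)$-th smallest atom of $S$. The atom $r_x$ represents the fractional part of the time at which $x$ was last reset. The number $h(x)$ is the difference between the integer parts of the current time and that time.

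The alphabet consists of a symbol $\mathit{start}$ and the triples $(e,\alpha,o)$, where $e\in\{0,\dots,M\}$, $\alpha$ is an action and $o$ is an observation. The final weight is 0 for $\bar q$ and 1 for all other states. Transitions not described below have weight 0.

On $(\mathit{start},a)$, the automaton moves from $(\bar q,\emptyset)$ to the initial location of $\mathcal P_1$ with weight 1, and to that of $\mathcal P_2$ with weight $-1$. In both cases $h=0$ and $r_x=a$ for all $x$.

On $((e,\alpha,o),a)$, from a configuration with state $(l,h,\iota)$, consider the formal valuation
$$v_y(x)=h(x)+e+y_a-y_{r_x}.$$
Call a choice of values *faithful* if the values lie in $[0,1)$ and are strictly ordered in the same way as their atoms. Either no faithful choice puts $v_y$ in $[0,M]^{\mathcal X}$, or all faithful choices put it in the same region $R$.

In the latter case, for each $(X,l')$ with $\mathit{obs}(l')=o$, let $A/B$ represent $W_{l,\alpha,X,l'}$ on $R$ as in Lemma 1. Add a transition of weight $A(v_y)/B(v_y)$ to location $l'$. It sets $h(x)=0$ and $r_x=a$ for $x\in X$. For the other clocks it keeps $r_x$ and replaces $h(x)$ by $h(x)+e$, which is at most $M$ because $v_y(x)\le M$. The weights of coinciding transitions are added.

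**Lemma 2.**

1. *If $\mathcal P_1$ and $\mathcal P_2$ are non-vanishing, then $\mathcal A$ is regular.*
2. *If $\mathcal P_1$ and $\mathcal P_2$ are not equivalent, then $\mathcal A$ has a witness.*
3. *Suppose that $\mathcal A$ has a witness of length at most $\ell$, and let $K$ be an integer with*
$$K\ \ge\ K(\ell):=\ell\,\bigl(m\,\ell\,s\,(\ell+1)^k+1\bigr).$$
*Then $\mathcal P_1$ and $\mathcal P_2$ are distinguished by a trace of length less than $\ell$ whose delays are multiples of $1/K$.*

*Proof.* (1) If $y$ is faithful, so is $\lambda y$ for $0<\lambda\le1$. Letting $\lambda\to0$ shows that setting all variables to 0 puts $v_y$ in the closure of $R$. By Lemma 1, $B$ is non-zero there.

(2) Consider a word
$$w=(\mathit{start},a_0)\,((e_1,\alpha_1,o_1),a_1)\cdots((e_j,\alpha_j,o_j),a_j)$$
and faithful values $y$. Put $\delta_i=e_i+y_{a_i}-y_{a_{i-1}}$, which is the value of $z$ in step $i$. If some $\delta_i$ is negative, then $f_w=0$. Likewise $f_w=0$ for words not of this form.

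Otherwise, let $\omega$ be the trace with steps $(\delta_i,\alpha_i,o_i)$. By induction along a run, $v_y$ is the valuation at which the corresponding step of the cdPTA is taken. Hence
$$f_w(y)=\Pr\nolimits_{\mathcal P_1}(\omega)-\Pr\nolimits_{\mathcal P_2}(\omega).\tag{1}$$
A distinguishing trace has delays at most $M$. It therefore arises in this way, with the fractional parts of its timestamps serving as both atoms and values.

(3) Let $w$ be the witness. There are at most $C=s(\ell+1)^k$ configurations over its atoms. At each position, the transitions leaving a given configuration share a denominator that is non-zero at faithful values. All numerators and denominators have degree at most $m$. Multiplying $f_w$ by these at most $\ell C$ denominators gives a non-zero polynomial of degree at most $m\ell C$.

Assign to the atoms of $w$, in increasing order, successive disjoint blocks of $m\ell C+1$ points from $\{0,\frac1K,\dots,\frac{K-1}K\}$. A non-zero polynomial cannot vanish on a product of sets that are each larger than its degree. So $f_w(y)\ne0$ for some $y$ in the product of the blocks. This $y$ is faithful, and (1) gives the required trace. ∎

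**The Decision Procedures.** Put $\ell_0=s^2(12k)^{4k}$ and $K_0=K(\ell_0)$. Both numbers have polynomially many digits. For fixed $n$, both are polynomial in $m$ and $M$.

**Theorem 2.** *The following hold for non-vanishing labelled cdPTAs, and in particular for those without silent edges.*

1. *For every integer $K\ge K_0$, two automata are equivalent if and only if they agree on all traces of length less than $\ell_0$ whose delays are multiples of $1/K$.*
2. *Equivalence is PSPACE-complete. Hardness holds already for two clocks, without silent edges or diagonal guards.*
3. *For a fixed number of clocks and guard constants written in unary, equivalence is decidable in polynomial time.*

*Proof.* Part (1) follows from Lemma 2 and Proposition 1(1).

For the upper bounds, restrict delays and clock values to the multiples of $1/K_0$ in $[0,M]$. The disjoint union of the two cdPTAs becomes a finite weighted automaton. Its states are the pairs $(l,v)$, and it has a matrix $T_\sigma$ for each letter $\sigma=(\delta,\alpha,o)$. Its initial vector $u$ has entries $1$ and $-1$ at the two initial states, and its final vector $\mathbf 1$ has all entries 1. By part (1), the cdPTAs are equivalent exactly when this automaton gives weight 0 to every word.

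If it has $D$ states, only words shorter than $D$ need to be checked [16]. The sum of the squares of their weights is
$$\sum_{j<D}(u\otimes u)\Bigl(\sum_\sigma T_\sigma\otimes T_\sigma\Bigr)^{j}(\mathbf 1\otimes\mathbf 1).$$
Sums and powers of rational matrices are computable in uniform NC. So this number can be tested for zero in polynomial time, and also in polylogarithmic space, in the size of the weighted automaton (see [20,8]).

That size is exponential in the input, and by Lemma 1 each matrix entry can be computed on demand in polynomial time. This gives a polynomial-space algorithm. Under the assumptions of part (3), the weighted automaton has polynomial size.

For hardness, location reachability in two-clock timed automata without diagonal guards is PSPACE-hard [5]. We can make the clocks bounded as follows. If $c$ is the largest constant, add edges that reset a clock at value $c+1$ and record in the location that its true value exceeds $c$. The record is used to evaluate guards, and is cleared at the next original reset of that clock. Then add the bound $c+1$ on both clocks to all guards.

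Now give every edge its own action, and take two copies that differ only in the observation of the target location, which we may assume is not initial. They are equivalent exactly when the target is unreachable. ∎

**Theorem 3.** *Equivalence of labelled cdPTAs, with arbitrary silent edges and diagonal guards, is decidable and Ackermann-complete.*

*Proof.* Let $\ell$ be the bound of Proposition 1(2), and run the preceding algorithm with granularity $K(\ell)$. It is correct by Lemma 2(2) and (3). Its running time is elementary in $\ell$ and the input size, so the problem is in Ackermann. Hardness is Theorem 1. ∎

## 5 Conclusion

Clock-dependent probabilities make optimal reachability undecidable, but they leave trace equivalence in polynomial space for automata with bounded clocks and at most one enabled edge per action. A fixed time granularity, which cannot give exact optima, is exact for equivalence. Silent edges preserve these facts when their non-zero probabilities are bounded away from 0. With arbitrary silent edges and diagonal guards, the problem is Ackermann-complete.

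The hardness proof uses the diagonal constraints $z\le x_j$ only to make a probability non-negative on its whole guard, since they hold along every run. We do not know whether the same hardness holds without them. We also leave open the case of silent edges that are taken after a hidden delay.

## References

1. R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
2. M. Benedikt, T. Duff, A. Sharad and J. Worrell. Polynomial automata: zeroness and applications. *LICS*, 2017.
3. M. Bojańczyk, B. Klin and J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. *LICS*, 2021. Extended version with J. Fijalkow: arXiv:2104.02438.
4. O. Darwin and S. Kiefer. Equivalence of hidden Markov models with continuous observations. *FSTTCS*, 2020.
5. J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* 243, 2015.
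6. D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*, 2011.
7. D. Figueira, P. Hofman and S. Lasota. Relating timed and register automata. arXiv:1011.6432, 2010.
8. S. Kiefer, A. S. Murawski, J. Ouaknine, B. Wachter and J. Worrell. On the complexity of equivalence and minimisation for Q-weighted automata. *Logical Methods in Computer Science* 9(1), 2013.
9. M. Kwiatkowska, G. Norman, R. Segala and J. Sproston. Automatic verification of real-time systems with discrete probability distributions. *Theoretical Computer Science* 282, 2002.
10. U. Nagel and T. Römer. FI- and OI-modules with varying coefficients. *Journal of Algebra* 535, 2019.
11. N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.
12. K. Quaas. On the supports of recognizable timed series. *FORMATS*, 2009.
13. S. V. Sam and A. Snowden. Gröbner methods for representations of combinatorial categories. *Journal of the AMS* 30, 2017.
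14. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.
15. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.
16. M.-P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961.
17. J. Sproston. Probabilistic timed automata with clock-dependent probabilities. *RP*, 2017; arXiv:1707.04507. Journal version in *Fundamenta Informaticae*, 2021.
18. J. Sproston. Probabilistic timed automata with one clock and initialised clock-dependent probabilities. *Logical Methods in Computer Science* 17(4), 2021.
19. J. Sproston. Clock-dependent probabilistic timed automata with one clock and no memory. *ICFEM*, 2024.
20. W.-G. Tzeng. On path equivalence of nondeterministic finite automata. *Information Processing Letters* 58, 1996.

## A Proof of Proposition 1

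### A.1 Preliminaries

Fix a $k$-register automaton with $s$ states whose shortest witness has length $L\ge1$. Let $\mathrm{at}(w)$ be the set of atoms occurring in a word $w$.

The *forward weight* $u_w(c)$ is the total weight of the runs on $w$ from $(\bar q,\emptyset)$ to the configuration $c$, excluding final weights. The *backward weight* $\beta_w(c)$ is the total weight of the runs on $w$ from $c$, including final weights. For every *cut* $w=w'w''$,
$$f_w=\sum_{(q,S)\,:\,S\subseteq\mathrm{at}(w')}u_{w'}(q,S)\,\beta_{w''}(q,S).\tag{2}$$
The first factor involves only variables of $\mathrm{at}(w')$, and the second only variables of $S\cup\mathrm{at}(w'')$. An atom *crosses* the cut if it occurs in both $w'$ and $w''$.

In Sections A.2 and A.3 the automaton is regular. There is then an open interval $J$ around 0 such that all weights are defined whenever all values lie in $J$. An *assignment* maps atoms to values in $J$. It need not respect the order of the atoms, and it may give distinct atoms the same value. This freedom is our only use of regularity. A word $w$ is a witness exactly when $f_w(y)\ne0$ for some assignment $y$.

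### A.2 Reducing the number of values

**Lemma 3.** *There is a witness of length $L$ in which every cut is crossed by at most $k$ atoms.*

*Proof.* Take a witness $w$ of length $L$ with as many distinct atoms as possible, and an assignment $y$ with $f_w(y)\ne0$. Suppose that distinct atoms $a_0,\dots,a_k$ cross the cut $w=w'w''$.

For each $i$, choose $a_i'>a_i$ such that $(a_i,a_i']$ contains no atom of $w$, and give $a_i'$ the same value as $a_i$. For $T\subseteq\{0,\dots,k\}$, obtain $w''_T$ from $w''$ by replacing $a_i$ with $a_i'$ for all $i\in T$.

Consider a configuration $(q,S)$ in (2). Since $|S|\le k$, some $a_i$ is not in $S$. If $i\notin T$, moving $a_i$ to $a_i'$ preserves order and values on $S\cup\mathrm{at}(w''_T)$ and fixes $S$. By invariance, the backward weights of $(q,S)$ for $w''_T$ and $w''_{T\cup\{i\}}$ agree at $y$. Pairing terms in this way for each configuration gives
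$$\sum_T(-1)^{|T|}f_{w'w''_T}(y)=0 .$$
The term for $T=\emptyset$ is non-zero, so another term is non-zero. Its word is a witness of length $L$ with more atoms than $w$, a contradiction. ∎

The next lemma is the key step. It bounds the rank of a matrix associated with a cut, in the manner of Nisan [11]. Put $\rho=\log s+k\log(L^2+1)$.

**Lemma 4.** *Let $w$ be as in Lemma 3. There is an assignment $y$ with $f_w(y)\ne0$ that takes at most $1+\lceil\log L\rceil(k+\rho)$ distinct values on $\mathrm{at}(w)$.*

*Proof.* An atom is *private* to an interval of positions of $w$ if all its occurrences lie in that interval. Put $N_h=1+h(k+\rho)$. We prove the following by induction on $h$. The lemma is the case of the whole word.

> Let $I$ be an interval of at most $2^h$ positions, and suppose that $f_w(y)\ne0$. Then $y$ can be changed on the atoms private to $I$, keeping $f_w$ non-zero, so that these atoms take at most $N_h$ values.

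If $I$ has at most one position, there is nothing to prove. Otherwise split $I$ into consecutive intervals $I_1,I_2$ of at most $2^{h-1}$ positions each, and let $A_1,A_2$ be their sets of private atoms. Every other atom private to $I$ crosses the cut between $I_1$ and $I_2$, so there are at most $k$ of them. It suffices to reduce the number of values on $A_1\cup A_2$ to at most $N_{h-1}+\rho$.

Call an assignment *good* if it agrees with $y$ outside $A_1\cup A_2$, makes $f_w$ non-zero, and takes at most $N_{h-1}$ values on each of $A_1$ and $A_2$. Applying the induction hypothesis to $I_1$ and then to $I_2$ gives a good assignment. Choose a good assignment whose value sets $V_1$ on $A_1$ and $V_2$ on $A_2$ have the smallest union. Put $p=|V_1\setminus V_2|$ and $p'=|V_2\setminus V_1|$. Then
$$|V_1\cup V_2|=|V_1|+p'=|V_2|+p\le N_{h-1}+\min(p,p').$$
We show that $\min(p,p')\le\rho$.

On $A_1$, replace the $p$ values of $V_1\setminus V_2$ by variables $\xi_1,\dots,\xi_p$. On $A_2$, replace the $p'$ values of $V_2\setminus V_1$ by variables $\zeta_1,\dots,\zeta_{p'}$. Leave all other values unchanged. Then $f_w$ becomes a non-zero rational function $P(\xi;\zeta)$, defined on all of $J^{p+p'}$. Moreover,
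$$P(\xi;\zeta)=0\quad\text{whenever }\xi_i=\zeta_j\text{ for some }i,j,\tag{3}$$
since otherwise we would obtain a good assignment with a smaller union.

The product of all functions obtained by permuting the $p+p'$ arguments of $P$ is non-zero. Hence there are $\gamma_1,\dots,\gamma_{p+p'}\in J$ such that $P$ is non-zero at every permutation of these numbers. For $p$-element subsets $T,T'$ of $\{1,\dots,p+p'\}$, define
$$H(T,T')=P\bigl((\gamma_i)_{i\in T}\,;\,(\gamma_j)_{j\notin T'}\bigr).$$
The entries with $T=T'$ are non-zero. If $T\ne T'$, some index lies in $T\setminus T'$, and the entry is zero by (3). Therefore
$$\operatorname{rank}H=\binom{p+p'}{p}\ge2^{\min(p,p')}.$$

Now apply (2) at the cut $w=w'w''$ between $I_1$ and $I_2$. The values of the atoms of $w'$ depend only on $T$, and those of the atoms of $w''$ only on $T'$. Group the terms of (2) by the triple $(q,S,y|_S)$, where $y|_S$ records the values on $S$. For a fixed triple, the backward weight depends only on $T'$. The forward weight, and whether $S$ has the specified values, depend only on $T$. Thus each triple contributes a matrix of rank at most one to $H$.

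There are at most $L$ atoms, and each takes at most $\max(1,p+p')\le L$ values as $T$ varies. So there are at most $s(L^2+1)^k=2^\rho$ triples. Hence $\operatorname{rank}H\le2^\rho$, and $\min(p,p')\le\rho$. ∎

### A.3 Shortening a witness with few values

The following lemma adapts the finite-length argument of [3] to atoms that carry finitely many values. The alternating sums in its proof correspond to the vectors called cogs there.

**Lemma 5.** *If $f_w(y)\ne0$ for some word $w$ and some assignment $y$ taking $N\ge1$ values, then $L<s(2N+1)^k$.*

*Proof.* Call the $N$ values *colours*. Fix an assignment $\chi$ of colours to all atoms in which every colour occurs in every open interval. Any finite coloured set of atoms can be mapped into this colouring, preserving order and colours. By invariance, some word therefore has $f_w(\chi)\ne0$.

We evaluate all weights at $\chi$, so that $u_w$ is a finitely supported real vector indexed by configurations. Let $U_j$ be the span of the vectors $u_w$ with $|w|\le j$. Appending a letter acts linearly on forward vectors. Hence, if $U_j=U_{j+1}$, then $U_j$ contains every $u_w$. Since $f_w(\chi)$ is linear in $u_w$, this gives $L\le j$. We must find such a $j<s(2N+1)^k$.

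*Marginals.* For sets of atoms $Z\subseteq S$, the *pattern* of $(S,Z)$ lists the colours of the atoms of $S$ in increasing order of the atoms, marking the entries that belong to $Z$. There are at most $(2N+1)^k$ patterns with $|S|\le k$. For a vector $v$ and a finite set $Z$, define the *marginal* $\mu_Z(v)$, a vector indexed by states $q$ and patterns $\theta$, by
$$\mu_Z(v)(q,\theta)=\sum_{S\supseteq Z\,:\,(S,Z)\text{ has pattern }\theta}v(q,S).$$
We call $|Z|$ its *order*. Each $v(q,S)$ is an entry of $\mu_S(v)$. So $v=0$ if all its marginals of order at most $k$ vanish.

Let $E_j$ be the span of all marginals of vectors in $U_j$. These spaces increase, $E_0\ne0$, and their dimension is at most $s(2N+1)^k$. Thus $E_j=E_{j+1}$ for some $j<s(2N+1)^k$. We show that $U_j=U_{j+1}$ for this $j$.

Let $v\in U_{j+1}$, and suppose that all its marginals of order less than $d$ vanish. We will subtract an element of $U_j$ so that all marginals of order at most $d$ vanish. Doing so for $d=0,\dots,k$ proves that $U_{j+1}\subseteq U_j$.

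*A largest marginal.* Let $Y$ be a finite set of atoms that includes every $d$-element set with a non-zero marginal. Let $Z=\{z_1<\dots<z_d\}$ be the lexicographically largest such set, and put $e=\mu_Z(v)$. Write $z_0=-\infty$ and $z_{d+1}=\infty$.

Choose a non-zero entry $e(q,\theta)$, and obtain $\theta_i$ from $\theta$ by removing the $i$-th mark. Then
$$0=\mu_{Z\setminus\{z_i\}}(v)(q,\theta_i)=\sum_{z}\mu_{(Z\setminus\{z_i\})\cup\{z\}}(v)(q,\theta),$$
where $z$ ranges over the atoms in $(z_{i-1},z_{i+1})$ with the colour of $z_i$. The term for $z_i$ is non-zero, so the term for some other atom $z_i'$ is non-zero. Then $z_i'\in Y$, and $z_i'<z_i$ by the maximality of $Z$. We obtain
$$z_1'<z_1<z_2'<z_2<\dots<z_d'<z_d,\qquad\chi(z_i')=\chi(z_i).$$
For $T\subseteq\{1,\dots,d\}$, let $Z_T$ be $Z$ with $z_i$ replaced by $z_i'$ for all $i\in T$.

*Cancelling it.* We claim that some $g\in U_j$ has $\mu_{Z_T}(g)=(-1)^{|T|}e$ for all $T$, and no other non-zero marginal of order at most $d$.

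Since $e\in E_{j+1}=E_j$, it is a linear combination of vectors $\mu_{Z^*}(u_w)$ with $|w|\le j$ and $Z^*\subseteq\mathrm{at}(w)$. Such a vector is supported on patterns whose marked entries spell the colour sequence of $Z^*$. We may therefore keep only the terms in which $Z^*$ has the same colour sequence as $Z$. By linearity, it suffices to construct $g$ with one such vector $\mu_{Z^*}(u_w)$ in place of $e$.

Since every colour is dense, there are increasing, colour-preserving maps $\pi_T$ on $\mathrm{at}(w)$ with two properties. First, $\pi_T$ maps $Z^*$ onto $Z_T$. Second, all the maps agree on the remaining atoms and send them outside the intervals $[z_i',z_i]$. Put
$$g=\sum_T(-1)^{|T|}u_{\pi_T(w)}\in U_j .$$
By invariance, $\mu_{Z'}(u_{\pi_T(w)})$ equals $\mu_{\pi_T^{-1}(Z')}(u_w)$ if $Z'$ lies in the image of $\pi_T$, and is zero otherwise.

Let $|Z'|\le d$. If $Z'$ contains neither $z_i$ nor $z_i'$ for some $i$, the terms for $T$ and $T\cup\{i\}$, with $i\notin T$, cancel in $\mu_{Z'}(g)$. Otherwise $Z'=Z_T$ for exactly one $T$. Only that term contributes, and it gives $(-1)^{|T|}\mu_{Z^*}(u_w)$. This proves the claim.

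Replace $v$ by $v-g$. Marginals of order less than $d$ still vanish. Every non-zero marginal of order $d$ now belongs to a subset of $Y$ that is lexicographically smaller than $Z$. Repeating this with the same finite set $Y$ removes all marginals of order $d$. ∎

*Proof of part (1) of Proposition 1.* We may assume that $L\ge\max(2,s)$. Put $\lambda=\log L\ge1$. Then $\lceil\lambda\rceil\le2\lambda$ and $k+\rho\le k+\lambda+3k\lambda\le5k\lambda$.

Lemma 4 gives an assignment with $N\le1+10k\lambda^2$ values. Lemma 5 then gives $L\le s(23k\lambda^2)^k$, that is,
$$\lambda\le\log s+k\log(23k)+2k\log\lambda .$$
Applying $\log x\le x$ to $x=\lambda/(8k)$ yields $2k\log\lambda\le2k\log(8k)+\lambda/4$. Hence
$$\tfrac34\lambda\le\log s+k\log(1472k^3)\le\log s+3k\log(12k),$$
and so $L\le s^{4/3}(12k)^{4k}\le s^2(12k)^{4k}$. ∎

### A.4 Arbitrary rational weights

Without regularity, a weight may have a pole where two values coincide, as $z/x_j$ does in Section 3. We then use leading terms instead, following the Gröbner method for order-preserving maps of [13,10].

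We need the following bound from [6]. Let $F$ be a finite set, and let $(\phi_1,g_1),\dots,(\phi_L,g_L)$ be a sequence in $F\times\mathbb N^{d}$ in which the entries of $g_i$ are at most $i$. Suppose that there are no $i<j$ with $\phi_i=\phi_j$ and $g_i\le g_j$ componentwise. Then $L$ is bounded by an Ackermannian function of $|F|+d$.

*Proof of part (2) of Proposition 1.* For a finite set $Y$ of atoms, let $U_j(Y)$ be the span, over the field $\mathbb Q(y_a:a\in Y)$, of the vectors $u_w$ with $|w|\le j$ and $\mathrm{at}(w)\subseteq Y$. This space has finite dimension.

Order configurations first by state, then by $|S|$, and then lexicographically by $S$. Increasing renamings preserve this order. The *leader* of a non-zero vector is the largest configuration in its support. By Gaussian elimination, the number of leaders of a subspace equals its dimension.

Let $w$ be a shortest witness. For $1\le i\le L$, let $w_i$ be its prefix of length $i$, and put $Y_i=\mathrm{at}(w_i)$. We have $u_{w_i}\notin U_{i-1}(Y_i)$. Otherwise (2) would express $f_w$ as a linear combination of the functions of shorter words, all of which are zero. So some configuration $(q_i,S_i)$ is the leader of a vector $v_i\in U_i(Y_i)$, but of no vector in $U_{i-1}(Y_i)$.

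The atoms of $S_i$ divide the line into $|S_i|+1$ open intervals. Let $g_i\in\mathbb N^{k+1}$ count the atoms of $Y_i$ in each of them, padded with zeros. Its entries are at most $i$.

Suppose that $i<j$, $(q_i,|S_i|)=(q_j,|S_j|)$ and $g_i\le g_j$. Then some strictly increasing map $Y_i\to Y_j$ sends $S_i$ onto $S_j$. Apply it to the atoms and variables of $v_i$. By invariance, the result lies in $U_i(Y_j)\subseteq U_{j-1}(Y_j)$. Its leader is $(q_j,S_j)$, a contradiction.

The bound of [6], with $\phi_i=(q_i,|S_i|)$, therefore applies to $L$. ∎
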